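\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\begin{document}
\title{Limits of Flat and Piecewise Gaussian Test Densities for the Amplitude-Constrained AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity bounds of McKellips, Thangaraj et al., and Rassouli and Clerckx for the unit-noise AWGN channel with amplitude constraint $A$ come from test densities that are flat on the input set and have Gaussian tails. This paper determines how much can be gained from other tails and from more pieces. First, the best flat test density is found for a ball constraint in every dimension, up to a concave maximization in one variable. In the scalar case it is strictly better than the density of Rassouli and Clerckx for every $A$, but by less than $0.0025$ bits when $A\geq1$. Second, in the scalar case, the best bound from densities whose logarithm is quadratic on each of $k\geq3$ intervals exceeds the capacity by $\Theta(\min\{A^8,A^{-1}\}k^{-6})$, with absolute constants. The exact coefficient of $k^{-6}$ as $k\to\infty$ is expressed through the optimal output density, and the convergence is uniform in $A$.
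\end{abstract}
\begin{IEEEkeywords}
Capacity, amplitude constraint, duality bound, test density
\end{IEEEkeywords}

\section{Introduction}
Smith \cite{Smith} proved that the scalar Gaussian channel with amplitude constraint $A$ has a unique optimal input and that its support is finite. Recent work shows that the size of this support grows as $A^{4/3}$ \cite{Li,Firdaus}, and that an order of $A\sqrt{\log A}$ points is needed even to come within $1/A$ of the capacity \cite{Barletta}. Upper bounds with few parameters are therefore valuable.

Such a bound was given in \cite{McKellips}. In \cite{Thangaraj} it was derived from a test density with a flat top and two Gaussian tails, refined, and extended to vector channels. Rassouli and Clerckx \cite{Rassouli} lowered it again by making the variance of the tails a free parameter. To our knowledge, theirs is the best published scalar bound of this type. It raises two questions, both of which are answered here. The first is how much the tails can give when their whole shape is free. We find the optimal tails in every dimension, which yields a smaller bound and a proof that no flat density does better. The second is how fast the gap closes when further parameters are added. For scalar densities with $k$ uniform, exponential or Gaussian pieces, we show that it closes as $k^{-6}$ and find the exact constant.

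Section \ref{prelim} fixes the notation and recalls the earlier bounds. The two theorems are proved in Section \ref{main} and compared with those bounds in Section \ref{comp}. Section \ref{concl} contains closing remarks, and two lemmas are proved in the appendices.

\section{Preliminaries}\label{prelim}
Let $Y=X+N$, where $|X|\leq A$ and $N\sim\mathcal N(0,1)$ is independent of $X$. The capacity is $C$ and the optimal output density is $f^*$. Logarithms are natural, $h$ is differential entropy and $H$ is binary entropy. We write $\psi$ for the density of $N$, $Q(u)=\Pr\{N>u\}$ and $g(u)=u^2Q(u)-u\psi(u)$. The standard estimates of $Q$ give $-Q(u)\leq g(u)\leq0$ for $u\geq0$, and $g(u)\sim-Q(u)$ as $u\to\infty$.

For a test density $q$, put
\[
d_q(x)=D(\psi(\cdot-x)\|q),\qquad U(q)=\sup_{|x|\leq A}d_q(x).
\]
An input with output density $f$ satisfies $\E d_q(X)=I(X;Y)+D(f\|q)$. For the optimal input $X^*$, this gives the duality bound in the form
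\begin{equation}\label{dual}
U(q)\geq\E d_q(X^*)=C+D(f^*\|q).
\end{equation}
By \cite{Smith}, $X^*$ is symmetric and $d_{f^*}\leq C$ on $[-A,A]$, with equality at every mass point.

The bounds of \cite{McKellips,Thangaraj,Rassouli} are upper estimates of $U(q_{\beta,\sigma})$ for suitable $\beta$ and $\sigma$, where
\begin{equation}\label{family}
q_{\beta,\sigma}(y)=\begin{cases}\dfrac{\beta}{2A},&|y|\leq A,\\[2mm]
\dfrac{1-\beta}{\sqrt{2\pi\sigma^2}}\,e^{-(|y|-A)^2/(2\sigma^2)},&|y|>A.\end{cases}
\end{equation}
Let $a=2A/\sqrt{2\pi e}$ and $\tau=\frac12+Q(2A)$. McKellips' bound is $M=\log(1+a)$. It corresponds to the density $q_M$ with $\beta=a/(1+a)$ and $\sigma=1$, for which
\begin{equation}\label{dM}
d_{q_M}(x)=M+\tfrac12[g(A-x)+g(A+x)].
\end{equation}
After substituting the optimal variance, the bound of \cite{Rassouli} reads
\begin{equation}\label{B}
B=\frac\tau2\log\Big(1+\frac{g(2A)}\tau\Big)+
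\begin{cases}M,&A^2\geq6.303\text{ dB},\\(1-\tau)\log a+H(\tau),&\text{otherwise}.\end{cases}
\end{equation}
These papers also take the minimum with $\frac12\log(1+A^2)$, which is smaller at low SNR. The same can be done with every bound below, and we leave this step out.

\section{Main results}\label{main}
The first result holds in $\mathbb R^n$, with standard Gaussian noise of density $\psi_n$ and the constraint $\|X\|\leq A$. The definitions of $d_q$ and $U(q)$ carry over. Call a density \emph{flat} if it is constant on the ball $\|y\|\leq A$. Nothing is assumed about it outside the ball.

Let $\Theta$ be uniform on the unit sphere and let $\Omega(t)=\E e^{t\Theta_1}$, so that $\Omega=\cosh$ for $n=1$. Let $X_w$ equal $0$ with probability $w$ and $A\Theta$ otherwise. Its output density is
\[
f_w(y)=\psi_n(y)\big[w+(1-w)e^{-A^2/2}\,\Omega(A\|y\|)\big].
\]
Define $q_w$ to be $f_w$ outside the ball, and to be the average of $f_w$ over the ball inside it. Since $q_w$ is affine in $w$, the function $\Phi(w)=h(q_w)-\frac n2\log(2\pi e)$ is concave.

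\begin{theorem}\label{thm1}
For every $n\geq1$ and $A>0$,
\[
\min_{q\ \mathrm{flat}}U(q)=U^\flat:=\max_{0\leq w\leq1}\Phi(w).
\]
The minimizer is unique up to null sets and equals $q_{w^*}$, where $w^*$ maximizes $\Phi$. Every flat density with tails proportional to $e^{-(\|y\|-A)^2/(2\sigma^2)}$ gives a strictly larger bound.
\end{theorem}

\begin{proof}
If $q$ is flat, then $\int f_w\log q=\int q_w\log q$. Hence
\begin{equation}\label{flatid}
U(q)\geq\E d_q(X_w)=\Phi(w)+D(q_w\|q).
\end{equation}
Thus $U(q)\geq U^\flat$, and equality forces $q=q_{w^*}$. To show that equality is attained, we use the following lemma, proved in Appendix \ref{app1}.

\begin{lemma}\label{lem1}
Let $q(y)=e^{-\ell(\|y\|)}$, where $\ell$ is constant on $[0,A]$ and continuously differentiable on $(A,\infty)$, with $\ell'$ nonnegative and bounded by an affine function. A jump of either sign is allowed at $A$. Then the maximum of $d_q$ on the ball is attained at $x=0$ or at $\|x\|=A$.
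\end{lemma}

The lemma applies to $q_w$, because for $r=\|y\|>A$ we have
\[
\ell'(r)=r-\E[\langle X_w,y/r\rangle\mid Y=y]\in[r-A,r+A].
\]
Let $\alpha_w$ and $\alpha'_w$ be the values of $d_{q_w}$ at the origin and on the sphere. Then
\[
U(q_w)=\max\{\alpha_w,\alpha'_w\},\qquad\Phi(w)=w\alpha_w+(1-w)\alpha'_w.
\]
The function $|\log q_w|$ has a quadratic bound independent of $w$, so we may differentiate under the integral:
\[
\frac{d\Phi}{dw}=-\int(q_1-q_0)\log q_w=\alpha_w-\alpha'_w.
\]
At $w^*$, this derivative is zero if $0<w^*<1$, nonpositive if $w^*=0$, and nonnegative if $w^*=1$. In each case $U(q_{w^*})=\Phi(w^*)$.

Finally, outside the ball $q_{w^*}$ is an even entire function of $r$. The entire function $e^{-(r-A)^2/(2\sigma^2)}$ is not even, so the two are not proportional on $(A,\infty)$.
\end{proof}

In particular, $U^\flat$ is strictly below $B$ and below the vector bounds obtained from flat densities in \cite{Thangaraj}. For those densities, the conclusion of Lemma \ref{lem1} was conjectured in \cite[Sec.~V-D]{Thangaraj}.

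From now on $n=1$. Let $\mathcal G_k$ be the set of densities $q$ for which the line splits into at most $k$ intervals, on each of which $\log q$ is a polynomial of degree at most two. Breakpoints and coefficients are free, and continuity is not required. The family (\ref{family}) lies in $\mathcal G_3$. Define
\[
G_k(A)=\inf_{q\in\mathcal G_k}U(q)-C,\qquad
\Lambda(A)=\gamma\left(\int_{-\infty}^{\infty}\Big[f^*\cdot\big((\log f^*)'''\big)^2\Big]^{1/7}dy\right)^{7},\qquad\gamma=\frac1{201600}.
\]

\begin{theorem}\label{thm2}
For the scalar channel,
\begin{equation}\label{sharp}
\lim_{k\to\infty}\ \sup_{A>0}\left|\frac{k^6G_k(A)}{\Lambda(A)}-1\right|=0.
\end{equation}
Moreover, there are absolute constants $c,K>0$ such that, for all $A>0$ and $k\geq3$,
\begin{equation}\label{order}
c\,\frac{\min\{A^8,A^{-1}\}}{k^6}\leq G_k(A)\leq K\,\frac{\min\{A^8,A^{-1}\}}{k^6}.
\end{equation}
\end{theorem}

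Constants of the form $\Lambda$, and the rule for placing breakpoints used below, are classical in quantization \cite{Panter} and in $L^2$ approximation with free knots \cite{deBoor,Barrow}. Approximation by log-splines in relative entropy is studied in \cite{Barron}. Two further difficulties arise here. The bound $U(q)$ is a maximum over inputs, so an error in $\log q$ affects it to first order, while it affects $D(f^*\|q)$ only to second order. Also, $A$ may be arbitrarily larger than $k$.

\begin{proof}
The constants $c,K>0$ may change from line to line. They, and all $o(\cdot)$ terms as $k\to\infty$, are uniform in $A$. Put
\[
m=\sqrt{2\pi e}\,e^C,\qquad F=mf^*,\qquad v=\log F,\qquad\Delta(y)=\big||y|-A\big|.
\]
Then $d_{f^*}=C-\psi*v$, so
\begin{equation}\label{kkt}
\psi*v\geq0\text{ on }[-A,A],\text{ with equality at the mass points of }X^*.
\end{equation}
The uniform input gives $m\geq2A$, and $0\leq C\leq M$ gives $\sqrt{2\pi e}\leq m\leq2A+\sqrt{2\pi e}$. Let $s=A^4$ for $A<\frac12$ and $s=1$ otherwise, and set
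\begin{equation}\label{rho}
\rho=\big(F(v''')^2/s^2\big)^{1/7},\qquad J=\int\rho,\qquad\text{so that}\quad m\Lambda=\gamma s^2J^7.
\end{equation}
The next lemma is proved in Appendix \ref{app2}.

\begin{lemma}\label{lem2}
The following hold with constants independent of $A$.
\begin{enumerate}
\item[(a)] $|F^{(j)}|\leq K_j$ for $j\geq0$, $F\leq Ke^{-(|y|-A)_+^2/2}$, $|v|\leq K(1+(|y|-A)_+^2)$ and $|v'|\leq K(1+\Delta)$.
\item[(b)] $|v'''|+|v''''|\leq Ks(1+\Delta)$.
\item[(c)] On $[-A,A]$, $|v^{(j)}|\leq K_{j,p}(1+\Delta)^{-p}$ for all $j,p\geq0$.
\item[(d)] If $A<\frac12$, then $X^*$ is uniform on $\{\pm A\}$, $v''\leq-\frac34$, and $0\leq v_0-v\leq sy^4/12$, where $v_0(y)=v(0)-(1-A^2)y^2/2$.
\item[(e)] $J\geq c$.
\end{enumerate}
\end{lemma}

By (a)--(c), $\rho\leq K(1+\Delta)^{-2}$ and $|(\rho^7)'|\leq K$. Hence $c\leq J\leq K$, so $\Lambda$ is within constant factors of $\min\{A^8,A^{-1}\}$. Also $|\rho(y)-\rho(y')|\leq K|y-y'|^{1/7}$.

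We work on the window
\[
\W=\{y:\Delta(y)\leq T\},\qquad T=k^{1/40}.
\]
It has length at most $4T$, and $\int_\W\rho=J-o(1)$. By (a), $F$ varies by a factor $1+o(1)$ on any subinterval of $\W$ of length at most $k^{-1/2}$.

Let $\lambda_1(t)=-\frac1{120}[t^3(1-t)^3]'''$ be the monic Legendre cubic on $[0,1]$, with $\|\lambda_1\|_2^2=1/2800$. Functions on $[0,1]$ are moved to an interval $I$ by the increasing affine change of variable. Three integrations by parts and the mean value theorem show that the coefficient of $\lambda_1$ in the Legendre expansion of $v$ on $I$ is
\begin{equation}\label{bI}
b_I=|I|^3v'''(\xi_I)/6\quad\text{for some }\xi_I\in I.
\end{equation}
Finally, let $\varphi(\zeta)=e^{-\zeta}-1+\zeta\geq0$.

\medskip\noindent\emph{Step 1: the lower bound.}
Take any $q\in\mathcal G_k$ and put $\zeta=v-\log(mq)$. By (\ref{dual}),
\[
m(U(q)-C)\geq mD(f^*\|q)=\int F\varphi(\zeta).
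\]
Cut $\W$ at the breakpoints of $q$, and then further into cells of length at most $k^{-1/2}$. There are at most $k+O(T\sqrt k)=(1+o(1))k$ cells.

On a cell $I$, let $z$ be $v$ minus its $L^2(I)$ projection on the quadratics. By (b), $|z|\leq KT|I|^3=o(1)$. Since $\zeta-z$ is quadratic, $\int_I\zeta z=\int_Iz^2$. Minimizing $\varphi(\zeta)-\zeta z$ over real $\zeta$ gives the pointwise inequality
\[
\varphi(\zeta)\geq\zeta z-z-(1-z)\log(1-z)=\zeta z-\big(\tfrac12+o(1)\big)z^2.
\]
With Bessel's inequality and (\ref{bI}), we obtain
\[
\int_I\varphi(\zeta)\geq\big(\tfrac12-o(1)\big)\frac{|I|b_I^2}{2800}=(1-o(1))\gamma|I|^7v'''(\xi_I)^2.
\]
Insert the factor $F$, sum over the cells and apply H\"older's inequality:
\[
\int F\varphi(\zeta)\geq(1-o(1))\gamma s^2\sum_I\big(|I|\rho(\xi_I)\big)^7\geq(1-o(1))\frac{\gamma s^2}{k^6}\Big(\sum_I|I|\rho(\xi_I)\Big)^7.
\]
The last sum differs from $\int_\W\rho$ by at most $KTk^{-1/14}=o(1)$. None of the error bounds depends on $q$, so $G_k\geq(1-o(1))\Lambda k^{-6}$.

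\medskip\noindent\emph{Step 2: an approximation on the window.}
Fix an integer $L\geq2$. In Steps 2--4, constants may depend on $L$. Divide $[0,1]$ into $L$ equal cells, and let $\lambda_L$ be $t^3$ minus its projection on the functions that are quadratic on each cell. By scaling and orthogonality,
\[
\langle\lambda_L,t^3\rangle=\langle\lambda_L,\lambda_1\rangle=\|\lambda_L\|_2^2=L^{-6}/2800.
\]
As in Richardson extrapolation, put
\[
\theta=\frac{\lambda_L-L^{-6}\lambda_1}{1-L^{-6}},\qquad\text{for which}\quad\|\theta\|_2^2=\frac1{2800(L^6-1)}.
\]
Then $t^3-\theta$ is quadratic on each cell, and $\theta$ is orthogonal to all polynomials of degree at most \emph{three}. This additional vanishing moment will make the first-order error negligible.

Split $\W\cap[0,\infty)$ into $\lfloor(k-3)/(2L)\rfloor$ blocks $I$ on which $\int_I(\rho+T^{-2})$ has a common value $\kappa$. Then
\[
\kappa=(1+o(1))LJ/k,\qquad|I|\leq\kappa T^2.
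\]
On each block let $\pi_I$ be the $L^2(I)$ projection of $v$ on the cubics, and set $\tilde v=\pi_I-b_I\theta$. Extend $\tilde v$ evenly. It consists of at most $k-3$ quadratic pieces, and $\sup_I|\tilde v|\leq K\sup_I|v|$.

Now let $\zeta=v-\tilde v=(v-\pi_I)+b_I\theta$. It is orthogonal to the cubics on each block. By (b), $|v-\pi_I|\leq KsT|I|^4$ and $|\zeta|\leq KsT|I|^3=o(1)$. For a smooth function $\omega$, subtracting its cubic Taylor polynomial on each block gives
\begin{equation}\label{first}
\Big|\int_\W\omega\zeta\Big|\leq KT^2(\kappa T^2)^7\sup|\omega''''|\leq Kk^{-6.6}\sup|\omega''''|.
\end{equation}

Let $y_I$ minimize $\rho$ on the closed block $I$, so that $|I|\rho(y_I)\leq\kappa$. Replacing $\xi_I$ by $y_I$ in (\ref{bI}) costs at most $KsT|I|^4$. The triangle inequality therefore gives
\[
\Big(\int_IF\zeta^2\Big)^{1/2}\leq(1+o(1))\,s\Big(\tfrac16\|\theta\|_2\,\kappa^{7/2}+KT^{10}\kappa^{9/2}\Big).
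\]
Here $T^{10}\kappa\to0$, and $\W$ contains at most $k/L$ blocks. Since $\varphi(\zeta)=(\frac12+o(1))\zeta^2$ on $\W$, it follows that
\begin{equation}\label{second}
\int_\W F\varphi(\zeta)\leq(1+o(1))\frac{L^6}{L^6-1}\cdot\frac{m\Lambda}{k^6}.
\end{equation}
In the next two steps we complete $\tilde v$ to a density $q\in\mathcal G_k$ with
\begin{equation}\label{goal}
m(U(q)-C)\leq\int_\W F\varphi(\zeta)+o(s^2k^{-6}).
\end{equation}

\medskip\noindent\emph{Step 3: the case $A<\frac12$.}
Here $\W=[-A-T,A+T]$. Outside $\W$, put $\tilde v=v_0$ and keep $\zeta=v-\tilde v$. Let $q=e^{\tilde v}/Z$, where $Z=\int e^{\tilde v}$. We have $\zeta=o(1)$ on $\W$ and $|\zeta|\leq y^4$ outside it, so on $[-A,A]$
\[
d_q''=-\psi*v''+\psi''*\zeta\geq\tfrac34-o(1).
\]
For large $k$ the even function $d_q$ is thus maximal at $\pm A$, and by (d) equality holds in (\ref{dual}). Consequently
\begin{equation}\label{low}
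m(U(q)-C)=\int F\zeta+m\log\frac Zm\leq\int F\zeta+Z-m=\int F\varphi(\zeta).
\end{equation}
Wherever $\tilde v=v_0$, we have $\zeta\leq0$ and
\begin{equation}\label{lowtail}
F\varphi(\zeta)\leq\tfrac12e^{v_0}\zeta^2\leq Ks^2y^8e^{-3y^2/8}.
\end{equation}
This proves (\ref{goal}).

\medskip\noindent\emph{Step 4: the case $A\geq\frac12$.}
On the central interval $|y|<A-T$, which may be empty, put $\tilde v=0$. For $|y|>A+T$ put $\tilde v=\log K-\Delta^2/2$, with the constant of (a). Then $\zeta=v-\tilde v$ is nonpositive on the two outer pieces. On the central piece, (c) shows that both $\sup|\zeta|$ and $\int|\zeta|$ are at most $Kk^{-7}$. Together with (\ref{first}), this gives $\psi*\zeta\leq Kk^{-6.6}$ everywhere. Define
\[
\delta=k^{-6.5},\qquad\hat v=\tilde v+\delta\,\mathbf 1\{|y|\geq A-T\},\qquad Z=\int e^{\hat v},\qquad q=e^{\hat v}/Z.
\]
We claim that $\psi*\hat v\geq0$ on $[-A,A]$ for large $k$. If $A-T\leq|x|\leq A$, then (\ref{kkt}) gives
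\[
(\psi*\hat v)(x)\geq-Kk^{-6.6}+\delta/2\geq0.
\]
If $|x|<A-T$, write $y=A-T+t$ and $u=A-T-x>0$. For $0\leq t\leq T/2$, (c) gives $|\tilde v|\leq Kk^{-7}$, so $\hat v\geq\delta/2$. For all $t\geq0$, (a) gives $\hat v\geq-K(1+t^2)$. Moreover, $\psi(u+t)\geq\psi(u+1)$ for $0\leq t\leq1$, and $\psi(u+t)\leq\psi(u+1)e^{-(t-1)^2/2}$ for $t\geq1$. Therefore
\[
\int_{A-T}^\infty\psi(y-x)\hat v(y)\,dy\geq\psi(u+1)\Big[\frac\delta2-K\int_{T/2}^\infty(1+t^2)e^{-(t-1)^2/2}dt\Big]\geq0.
\]
The left half-line is treated in the same way with $-x$ in place of $x$, and the central interval contributes zero. The claim follows.

Hence $d_q=C+\log(Z/m)-\psi*\hat v\leq C+\log(Z/m)$ on $[-A,A]$, and
\[
m(U(q)-C)\leq Z-m=\int(e^{\hat v}-F).
\]
The central and outer pieces contribute at most $Kk^{-7}$. The window contributes
\[
\int_\W F(e^{\delta-\zeta}-1)=\int_\W F\varphi(\zeta)-\int_\W F\zeta+O(\delta T).
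\]
The last two terms are $o(k^{-6})$, by (\ref{first}) with $\omega=F$ and by the choice of $\delta$. This proves (\ref{goal}).

\medskip\noindent\emph{Step 5: conclusion.}
By (\ref{rho}), (\ref{second}), (\ref{goal}) and (e),
\[
\limsup_{k\to\infty}\ \sup_A\frac{k^6G_k}{\Lambda}\leq\frac{L^6}{L^6-1}.
\]
Letting $L\to\infty$ and using Step 1 gives (\ref{sharp}). This implies (\ref{order}) for all $k\geq k_0$, where $k_0$ is absolute.

For $3\leq k<k_0$, the lower bound follows from $G_k\geq G_{k_0}$. For the upper bound, if $A\geq\frac12$ then $G_k\leq M-C\leq\log(1+1/a)\leq K/A$. If $A<\frac12$, take the single Gaussian proportional to $e^{v_0}$. Its $d_q$ is even and convex, so (\ref{low}) and (\ref{lowtail}) give $G_k\leq KA^8$.
\end{proof}

\section{Comparison of the bounds}\label{comp}
Theorem \ref{thm1} gives explicit limits on what any change of the tails can add to \cite{Rassouli}.

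\begin{corollary}\label{cor}
In the scalar case, $0<B-U^\flat<0.0025$ bits for all $A\geq1$, and $M-U^\flat<0.0015$ bits for all $A\geq A_1:=\sqrt{\pi e/2}$. As $A\to\infty$, in nats,
\[
M-U^\flat\sim Q(A),\qquad\text{whereas}\qquad M-B\sim\tfrac12Q(2A).
\]
\end{corollary}

\begin{proof}
Positivity is part of Theorem \ref{thm1}. By (\ref{dM}) and (\ref{flatid}),
\begin{equation}\label{MPhi}
M-\Phi(w)=w|g(A)|+\tfrac{1-w}2|g(2A)|+D(q_w\|q_M).
\end{equation}

Let $A\geq A_1$, that is, $a\geq1$. Choose $w=(a-1)/(a+1)$ and put
\[
\eta=wQ(A)+\frac{Q(2A)}{1+a},\qquad r_0=(a-1)e^{-A^2/2}+e^{-2A^2}.
\]
On the tails, $0\leq q_w/q_M-1\leq r_0$, and the excess mass of $q_w$ is $2\eta$. On $[-A,A]$ both densities are constant and $q_M$ has mass at least $\frac12$. Thus $D(q_w\|q_M)\leq\chi^2(q_w\|q_M)\leq2\eta r_0+8\eta^2$, and
\begin{equation}\label{eta}
M-U^\flat\leq\eta(1+2r_0+8\eta).
\end{equation}
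Write $A=A_1+t$. We have $A_1>2$, $2w\leq a-1=t/A_1$, $Q(A)\leq Q(2)e^{-A_1t}$ and $te^{-A_1t}\leq1/(eA_1)$. Hence
\[
\eta\leq\frac{Q(2)}{\pi e^2}+\frac{Q(4)}2<0.001,\qquad r_0\leq\frac{e^{-3}}4+e^{-8}<0.013.
\]
So $B-U^\flat\leq M-U^\flat<0.001034$ nats, which is less than $0.0015$ bits.

Next let $1\leq A<A_1$. Let $B'$ be (\ref{B}) evaluated with its second branch, and let $q=q_{1-\tau,1}$. Using $\log(1+x)\leq x$, direct integration and (\ref{flatid}),
\[
B'\leq(1-\tau)\log a+H(\tau)+\tfrac12g(2A)=d_q(A)=\Phi(0)+D(q_0\|q).
\]
The densities $q_0$ and $q$ agree on $[-A,A]$. At $|y|=A+t$ they equal $\frac12\psi(t)(1+S(t))$ and $\tau\psi(t)$, where $S(t)=e^{-2At-2A^2}$. Since $1+\E S(|N|)=2\tau$,
\[
D(q_0\|q)\leq\chi^2(q_0\|q)=\frac{\operatorname{Var}S(|N|)}{4\tau}\leq\tfrac12\E S(|N|)^2\leq e^4Q(4)<0.00173,
\]
where we used that $S$ decreases with $A$. We have $B=B'$ unless $A^2$ lies between $6.303$ dB and $A_1^2\approx6.304$ dB. In that range, $B-B'$ is the binary relative entropy between $1-\tau$ and $a/(1+a)$. Both numbers lie in $[\frac12-10^{-4},\frac12]$, so $B-B'<10^{-7}$. Thus $B-U^\flat<0.001731$ nats, which is less than $0.0025$ bits.

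As $A\to\infty$, (\ref{eta}) gives $M-U^\flat\leq(1+o(1))Q(A)$. By (\ref{MPhi}), $D(q_{w^*}\|q_M)\to0$. The tail mass of $q_M$ tends to zero and that of $q_{w^*}$ is at least $(1-w^*)/2$, so Pinsker's inequality forces $w^*\to1$. Then (\ref{MPhi}) gives $M-U^\flat\geq w^*|g(A)|\sim Q(A)$. The statement on $M-B$ is immediate from (\ref{B}).
\end{proof}

At high SNR, the optimal tails thus gain $e^{-(1+o(1))A^2/2}$ over McKellips' bound, against $e^{-(2+o(1))A^2}$ in \cite{Rassouli}. Even this is a vanishing fraction of the gap. Indeed, $M-C\geq G_3(A)\geq c/A$ for $A\geq1$, so $(U^\flat-C)/(M-C)\to1$.

Additional pieces, placed near $\pm A$, reduce the gap by a factor of order $k^6$, although no fixed $k$ changes its order in $A$. For fixed $b\geq1$, (\ref{order}) shows that $\Theta(A^{(b-1)/6})$ pieces are necessary and sufficient for a gap $A^{-b}$ as $A\to\infty$. An input with the same gap needs $\Theta(A\sqrt{\log A})$ mass points \cite{Barletta}. Also, by (\ref{sharp}), the least $k$ for which $G_k(A)\leq\epsilon$ at every SNR is asymptotic to $(\sup_A\Lambda(A)/\epsilon)^{1/6}$ as $\epsilon\to0$.

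\section{Conclusion}\label{concl}
The best capacity bound from a flat test density was determined for a ball constraint in every dimension. For the scalar channel with $A\geq1$, the bound of Rassouli and Clerckx is within $0.0025$ bits of this limit. With $k$ free log-quadratic pieces, the smallest scalar gap is asymptotic to $\Lambda(A)k^{-6}$, uniformly in the SNR.

The densities that attain this rate are built from $f^*$, so they establish what is possible without giving a closed formula. The lower bound of Theorem \ref{thm2} does not cover other families, such as mixtures of overlapping Gaussians.

\appendices
\section{Proof of Lemma \ref{lem1}}\label{app1}
We use a monotone ratio argument of the kind familiar from total positivity \cite{Karlin}. A related reduction to the origin and the sphere is used in \cite{Dytso} to decide when a single sphere is the optimal input.

Let $t=\|x\|$ and $p_r(t)=\Pr\{\|x+N\|>r\}$, and let $j_A$ be the jump of $\ell$ at $A$. As a function of $t$,
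\[
d_q(t)=\text{const}+j_A\,p_A(t)+\int_A^\infty\ell'(r)p_r(t)\,dr.
\]
The divergence theorem gives, for $t>0$ and a constant $c_n>0$,
\[
p_r'(t)=c_nr^{n-1}e^{-(r^2+t^2)/2}\,\Omega'(rt)>0.
\]
The power series of $\Omega'$ has nonnegative coefficients, so $\log\Omega'(e^u)$ is convex in $u$. Hence $\Omega'(rt)/\Omega'(At)$ is nondecreasing in $t$ for each $r>A$. It follows that
\[
\frac{d_q'(t)}{p_A'(t)}=j_A+\int_A^\infty\ell'(r)\frac{p_r'(t)}{p_A'(t)}\,dr
\]
is nondecreasing. So $d_q'$ can change sign only from negative to positive, and the maximum on $[0,A]$ is attained at an endpoint.\hfill$\square$

\section{Proof of Lemma \ref{lem2}}\label{app2}
Estimates like (a) appear in \cite[Prop.~2]{Li} and \cite[Lemma~2]{Firdaus}. Interior flatness with a stretched exponential rate, which is stronger than the rate in (c), appears in \cite[Prop.~7]{Li} and, in a weighted $L^2$ form, in \cite[Thm.~1]{Firdaus}. Both papers test the optimality condition against a weight. We use the same idea to give a short proof of what is needed here.

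Let $\mu$ be $m$ times the law of $X^*$, so that $F=\psi*\mu$. Since
\begin{equation}\label{laplace}
v(y)+y^2/2=\log\int e^{xy}\psi(x)\,d\mu(x),
\end{equation}
we have $v'(y)=\E[X^*\mid Y=y]-y$ and $v''(y)=\operatorname{Var}(X^*\mid Y=y)-1$. The higher derivatives are the conditional cumulants.

\medskip\noindent\emph{Part (a), and part (b) for $A\geq\frac12$.}
At a mass point $x$, (\ref{kkt}) and $v''\geq-1$ give $0=\E v(x+N)\geq v(x)-\frac12$. Thus every interval of length one has $\mu$-mass at most $\sqrt e/\psi(1)$. This bounds $F$ and each of its derivatives. For $y\geq A$, a termwise comparison gives $F(y)\leq F(A)e^{-(y-A)^2/2}$.

For $|y|\leq A$, (\ref{kkt}) and Jensen's inequality give $(\psi*\psi*\mu)(y)\geq1$. By the local mass bound, points farther than some absolute distance from $y$ contribute at most $\frac12$. The mass within that distance is therefore at least $c$, and
\begin{equation}\label{Fbelow}
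F\geq c\quad\text{on }[-A,A].
\end{equation}
Consequently $\E[|X^*-y|^j\mid Y=y]\leq K_j$ for $|y|\leq A$.

For $y>A$, the conditional law of $A-X^*\geq0$ is its conditional law at $y=A$ reweighted by a decreasing exponential. Its moments are therefore at most $K_j$ as well. By symmetry, on the whole line $|v'|\leq K+(|y|-A)_+$ and $|v^{(j)}|\leq K_j$ for $j\geq2$. Integrating $v'$ from $\pm A$ gives the bound on $|v|$.

\medskip\noindent\emph{Parts (b), (d) and (e) for $A<\frac12$.}
Here $v''\leq A^2-1\leq-\frac34$, so $\psi*v$ is strictly concave. Being nonnegative on $[-A,A]$, it has no interior zero. Thus $X^*$ is uniform on $\{\pm A\}$, and
\[
v(y)=v(0)-y^2/2+\log\cosh(Ay).
\]
Part (d) follows from $0\leq t^2/2-\log\cosh t\leq t^4/12$. We also have
\[
|v'''|=\frac{2A^3|\tanh(Ay)|}{\cosh^2(Ay)}\leq2A^4|y|,\qquad|v''''|\leq2A^4,
\]
which gives (b). On $[1,2]$, $|v'''|\geq cA^4$ and $F\geq c$, which gives (e).

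\medskip\noindent\emph{Part (c).}
Let $\nu$ be $\mu$ minus Lebesgue measure on $\mathbb R$, and let $V=\psi*\nu=F-1$. Fix $y_0\in[-A,A]$, write $\Delta=\Delta(y_0)$, and put
\[
I_R=[y_0-R,y_0+R],\qquad\mathcal E(R)=\int_{I_R}V^2.
\]
For $1\leq R\leq\Delta/2$, take a smooth $\omega\geq0$ that equals $1$ on $I_R$, vanishes outside $I_{2R}$, and satisfies $|\omega^{(j)}|\leq K_jR^{-j}$. By (\ref{kkt}) and Fubini's theorem,
\begin{equation}\label{test}
0\geq\int\omega\,(\psi*v)\,d\nu=\int v(y)\int\omega(x)\psi(y-x)\,d\nu(x)\,dy.
\end{equation}

Fix an integer $p\geq2$ and expand $\omega(x)$ about $y$ through order $p-1$. The term of order zero is $\int\omega vV\geq c\,\mathcal E(R)$. The function $t^j\psi(t)$ is a linear combination of $\psi,\dots,\psi^{(j)}$, and $|v|\leq K|V|$ on $[-A,A]$ by (\ref{Fbelow}). So the term of order $j\geq1$ has absolute value at most
\[
K_pR^{-j}\|V\|\sum_{i\leq j}\|V^{(i)}\|,
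\]
with norms in $L^2(I_{2R})$. The Taylor remainder is at most $K_pR^{-p}|x-y|^p$. It vanishes unless $x$ or $y$ lies in $I_{2R}$, and in that case $|v(y)|\leq K(1+|x-y|^2)$. Since $|\nu|$ is bounded on unit intervals, the remainder contributes at most $K_pR^{1-p}$.

On an interval of length at least one, we have the standard interpolation inequality
\[
\|V^{(i)}\|\leq K_p\,\epsilon^{-i}\big(\|V\|+\epsilon^p\|V^{(p)}\|\big),\qquad0\leq i<p,\quad0<\epsilon\leq1.
\]
Take $\epsilon=R^{-1/2}$ and use $\|V^{(p)}\|\leq K_pR^{1/2}$. Then (\ref{test}) yields
\[
\mathcal E(R)\leq K_p\big(R^{-1/2}\mathcal E(2R)+R^{1-p}\big).
\]
If $\Delta\geq4^p$, apply this with $R=\Delta/2,\Delta/4,\dots,\Delta/2^{2p}$, starting from $\mathcal E(\Delta)\leq K\Delta$. The result is $\mathcal E(1)\leq K_p(1+\Delta)^{1-p}$, which is trivially true for $\Delta<4^p$ as well.

Taylor's formula and the equivalence of norms on polynomials of degree at most $j$ give
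\[
|V^{(j)}(y_0)|\leq K_j\big(\epsilon^{-j-1/2}\mathcal E(1)^{1/2}+\epsilon\sup|V^{(j+1)}|\big),\qquad0<\epsilon\leq1.
\]
Choose $\epsilon$ to be any negative power of $1+\Delta$, and then take $p$ large. This shows that $V$ and each of its derivatives decay faster than every power of $1+\Delta$. By (\ref{Fbelow}), the same holds for $v=\log(1+V)$.

\medskip\noindent\emph{Part (e) for $A\geq\frac12$.}
Suppose that $J\to0$ along a sequence of such amplitudes. Translate each problem so that its right endpoint is $0$. By the local mass bound, a subsequence of the measures converges vaguely to a measure $\mu_\infty$ on $(-\infty,0]$. Along it, $F$ and all its derivatives converge locally uniformly to those of $\psi*\mu_\infty$, and (\ref{Fbelow}) shows that $\mu_\infty\neq0$. Put $v_\infty=\log(\psi*\mu_\infty)$. In the translated coordinates $|v|\leq K(1+y^2)$, so $\psi*v\to\psi*v_\infty$ locally uniformly.

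Fatou's lemma gives $v_\infty'''\equiv0$. By (\ref{laplace}), the normalized measure $\psi\,d\mu_\infty$ is then Gaussian or a point mass. It lives on a half-line, so it is a point mass at some $x_0$. This point is a limit of mass points, so $(\psi*v_\infty)(x_0)=0$. Hence $(\psi*v_\infty)(x)=-(x-x_0)^2/2$. This contradicts $\psi*v_\infty\geq0$ on $[-1,0]$, which follows from (\ref{kkt}).\hfill$\square$

\end{document}
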